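# Sharp Error Bounds for the Ott–Antonsen Reduction of Lorentzian Oscillator Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the error made when a mean-field theory keeps only the first harmonic of an infinitesimal phase response curve (iPRC). For a noiseless population with Lorentzian frequencies and finite initial entropy, we control the mean-square error of the Ott–Antonsen reduction by the omitted forcing, at any amplitude and with an optimal constant. Without noise or coupling disorder, weak higher harmonics of relative size $\varepsilon$ therefore cannot sustain synchrony more than $O(\varepsilon^2)$ below the first-harmonic threshold, and two harmonics attain this order. For arbitrary $C^1$ coupling we give a lower bound on the threshold that also holds with noise. The bound is attained by a class of iPRCs with a reset jump, whose noiseless dynamics we define by symmetric smoothing. For the leaky integrate-and-fire iPRC $e^{\lambda\phi}$, the first-harmonic formula overestimates the exact threshold for persistent synchrony by the factor $2(1+\lambda^2)$.

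## I. Introduction

The Ott–Antonsen (OA) reduction replaces an infinite population of phase oscillators by one complex differential equation [1]. It requires a velocity field with a single harmonic. The iPRCs of neurons have many harmonics, and those of integrate-and-fire models typically jump at the reset [2].

Reddy [3] recently formulated a compact dynamical mean-field theory (DMFT) for coupling functions with arbitrary Fourier coefficients $h_m$. To predict synchronization of adaptive exponential integrate-and-fire (AdEx) neurons, that work retains $h_1$ and obtains

$$
J^{\rm th}=\frac{\Delta}{|h_1|s_1},\qquad s_m:=-\sin(\arg h_m),\tag{1}
$$

where $\Delta$ is the Lorentzian half-width. The simulated test network also contains only $h_1$, so the effect of the other harmonics is left open. Incoherence is linearly unstable above $J^{\rm th}$ whatever those harmonics are. We ask how far below $J^{\rm th}$ they can sustain synchrony.

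For sine coupling, Dietert proved global stability of incoherence up to (1) [4], and the OA manifold is known to attract in a weak sense [5]. Fernandez, Gérard-Varet, and Giacomin proved damping under a smallness condition involving the initial data, and noted that their method allows finitely many harmonics [6]. Higher harmonics are known to produce locked states below the linear threshold [7–9], and approximate extensions of OA are available [10,11]. We know of no published global error bound for OA under multiharmonic forcing.

Our results go beyond this work in three ways. Unless stated otherwise, they concern Lorentzian frequencies, finite initial entropy, and no noise or coupling disorder.

*(i) A nonlinear error bound for OA.* The mean-square distance between the true phase density and its OA approximation is controlled by the omitted field (Theorem 1). No smallness is assumed, and the constant is optimal.

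*(ii) Lower bounds on the threshold.* Weak higher harmonics lower the threshold by at most a quadratic amount, and this order is attained (Theorem 2). For any $C^1$ coupling and any noise level, all order parameters decay if the coupling strength $J_0$ satisfies $2J_0\sup_m m|h_m|s_m<\Delta$ (Theorem 3). The same estimate bounds the order parameters in the disordered DMFT with finitely many harmonics. Theorem 4 treats other frequency densities.

*(iii) Exact thresholds for iPRCs with a jump.* If the iPRC drops by $j$ at the reset and has a convex derivative elsewhere, the threshold is exactly $\pi\Delta/j$. For the leaky integrate-and-fire (LIF) iPRC it is $1/(j\max p)$ for every continuous frequency density $p=O(\omega^{-2})$ (Theorems 5 and 6). These statements use bounded initial densities and symmetric smoothing of the jump.

Section II fixes the model. Sections III and IV prove the error bound, Sec. V derives the lower bounds, and Sec. VI treats reset jumps. Section VII discusses what remains open.

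## II. Model

We use the single-site equation of Ref. [3], with its sign convention:

$$
\dot\theta=\omega+v(\theta,t)+\eta(\theta,t)+\sqrt{2D}\,\xi(t).\tag{2}
$$

Here $\xi$ is white noise. With $Z_m(t)=\mathbb E e^{im\theta(t)}$ and $J_0>0$, the mean channel is

$$
v=2\,\mathrm{Im}\sum_{m\ge1}\kappa_mZ_me^{-im\theta},\qquad
\kappa_m=iJ_0h_m,\qquad \mathrm{Re}\,\kappa_m=J_0|h_m|s_m .\tag{3}
$$

For instantaneous synapses and iPRC $G$, this is $v(\theta,t)=J_0\mathbb E\,G(\theta-\theta(t))$, with $h_m=(2\pi)^{-1}\int_0^{2\pi}G(x)e^{imx}dx$. As in Ref. [3], the mean of $G$ is dropped. Inhibition corresponds to $G\to-G$. Until Sec. VI we assume $G\in C^1(S^1)$.

The random channel $\eta=2\,\mathrm{Re}\sum_m\zeta^{(m)}(t)e^{-im\theta}$ is a continuous centered Gaussian field, independent of $(\omega,\theta(0),\xi)$. From its self-consistent covariance we need only $\mathbb E|\zeta^{(m)}|^2=g^2|h_m|^2$. We set $g=D=0$ except in Sec. V C. Unless another density is specified,

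$$
p(\omega)=\frac{\Delta}{\pi(\omega^2+\Delta^2)}.
$$

Write $\langle F\rangle=(2\pi)^{-1}\int_0^{2\pi}F\,d\theta$ and $\|F\|^2=\langle|F|^2\rangle$. Primes denote phase derivatives. The density $u_\omega(\theta,t)$ at frequency $\omega$, normalized by $\langle u_\omega\rangle=1$, obeys

$$
\partial_tu_\omega+[(\omega+v)u_\omega]'=0.\tag{4}
$$

The total density and the entropy are

$$
\rho=\int p\,u_\omega\,d\omega,\qquad S(t)=\int p\,\langle u_\omega\log u_\omega\rangle\,d\omega\ge0 .
$$

Thus $\|\rho-1\|^2=2\sum_{m\ge1}|Z_m|^2$. Along a characteristic, $\log u_\omega$ changes at rate $-v'$, so

$$
S(T)-S(0)=-\int_0^T\langle\rho v'\rangle\,dt.\tag{5}
$$

For the self-consistent field (3) and $\rho\in L^2$,

$$
-\langle\rho v'\rangle=2\sum_{m\ge1}m\,\mathrm{Re}\,\kappa_m\,|Z_m|^2.\tag{6}
$$

A solution *dephases* if $Z_m(t)\to0$ for every $m\ge1$. Each $Z_m$ is uniformly continuous because $v$ is bounded. It therefore suffices to prove $Z_m\in L^2(0,\infty)$.

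We also consider singular steady states. A *partially locked state* has $\rho\ne1$ and is stationary in a frame rotating at some rate $\Omega$. For almost every $\omega$, either $\omega-\Omega+v$ has no zero and $u_\omega$ is its invariant density, or $u_\omega$ is carried by zeros at which $v'<0$. Multibranch states are included.

## III. Entropy Bound on Collective Order

In this section $v$ is any smooth field, with no self-consistency imposed. We assume that the initial density is bounded, positive, smooth in $\theta$, and equal to $1$ for large $|\omega|$. These assumptions are removed in Sec. IV.

For large $|\omega|$, along a characteristic,

$$
\frac{d}{dt}\log|\omega+v|=v'+\frac{\partial_tv}{\omega+v}.
$$

Hence $|u_\omega-1|\le C_T/(1+|\omega|)$ on $[0,T]$. This makes the integrals below absolutely convergent. In particular, we may define

$$
\sigma=\frac1\Delta\int\omega p\,(u_\omega-1)\,d\omega,
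\qquad\text{so that}\qquad
\partial_t\rho+(\Delta\sigma+v\rho)'=0\tag{7}
$$

in the weak sense.

### A. A two-frequency identity

Two oscillators at the same phase have relative velocity $\omega-\nu$, whatever the field. We exploit this with an interaction functional of the kind used by Bony in one-dimensional kinetic theory [12].

Let $\Psi_\omega$ be the zero-mean primitive of $u_\omega-1$, and put $z_m(\omega)=\langle e^{im\theta}u_\omega\rangle$. Define

$$
B(\omega,\nu)=\langle\Psi_\omega u_\nu\rangle=\sum_{m\ne0}\frac{i}{m}\,z_m(\omega)\overline{z_m(\nu)}.
$$

Up to a term independent of $\theta$, $\partial_t\Psi_\omega=-(\omega+v)u_\omega$. An integration by parts gives

$$
\begin{aligned}
\partial_tB&=-\langle(\omega+v)u_\omega(u_\nu-1)\rangle+\langle(\nu+v)u_\nu(u_\omega-1)\rangle\\
&=-(\omega-\nu)\langle(u_\omega-1)(u_\nu-1)\rangle+n(\omega)-n(\nu),
\end{aligned}\tag{8}
$$

where $n(\omega)=\langle v(u_\omega-1)\rangle$ is real.

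### B. The Lebedev–Milin inequality

For a real trigonometric polynomial $\phi$ with zero mean, the Lebedev–Milin inequality [13] states that

$$
\log\langle e^\phi\rangle\le\sum_{m\ge1}m|\hat\phi_m|^2 .
$$

Insert $\phi=2\,\mathrm{Re}\sum_{m=1}^Mz_me^{-im\theta}/m$ into Jensen's inequality $\langle u\log u\rangle\ge\langle u\phi\rangle-\log\langle e^\phi\rangle$. Letting $M\to\infty$ gives

$$
\sum_{m\ge1}\frac{|z_m|^2}{m}\le\langle u\log u\rangle.\tag{9}
$$

Poisson kernels, which make up the OA manifold, give equality.

### C. Lorentzian average

Set

$$
\beta(\omega)=\frac1{\pi(\Delta-i\omega)},\qquad k_\delta(x)=\frac{x}{x^2+\delta^2}.
$$

Then $|\beta|^2=p/(\pi\Delta)$ and $\int\beta\,(u_\omega-1)\,d\omega=\rho-1+i\sigma$. Multiply (8) by $\beta(\omega)\overline{\beta(\nu)}k_\delta(\omega-\nu)$ and integrate over both frequencies. We treat the three contributions in turn.

By residues,

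$$
\int\overline{\beta(\nu)}\,k_\delta(\omega-\nu)\,d\nu=\frac{i}{\Delta+\delta+i\omega}.
$$

The two terms containing $n$ are complex conjugates. As $\delta\to0$, their sum tends to $2\,\mathrm{Re}\int i\pi|\beta|^2n\,d\omega=0$.

By dominated convergence, the term containing $\omega-\nu$ tends to $-\|\rho-1\|^2-\|\sigma\|^2$.

Convolution with $k_\delta$ has norm $\pi$ on $L^2(\mathbb R)$, since its Fourier multiplier has modulus $\pi e^{-\delta|\tau|}$. By (9), the weighted integral of $B$ has modulus at most

$$
\pi\sum_{m\ne0}\frac1{|m|}\int|\beta z_m|^2d\omega\le\frac2\Delta S(t).
$$

Integrating in time before sending $\delta\to0$, we obtain

$$
\frac\Delta2\int_0^T\big(\|\rho-1\|^2+\|\sigma\|^2\big)dt\le S(0)+S(T).\tag{10}
$$

Sustained order thus requires sustained growth of $S$, for any field.

## IV. Error of the Ott–Antonsen Reduction

### A. Time-dependent fields

Choose a bounded continuous complex function $f(t)$ and split the field as

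$$
v=v_1+w,\qquad v_1=2\,\mathrm{Im}(fe^{-i\theta}).
$$

The OA approximation discards $w$. Its density is

$$
P=\frac{1-|a|^2}{|e^{i\theta}-a|^2},\qquad \dot a=-\Delta a+f-\bar fa^2,\qquad |a(0)|<1,\tag{11}
$$

and its order parameters are $a^m$. With $r=|a|$ we have $\dot r\le-\Delta r+|f|(1-r^2)$. Consequently

$$
\|\log P\|_\infty\le\|P'/P\|_\infty=\frac{2r}{1-r^2}\le q:=\max\Big\{\frac{2r(0)}{1-r(0)^2},\frac{2\sup|f|}{\Delta}\Big\}.\tag{12}
$$

We measure the omitted field by $W=w'+wP'/P$.

**Theorem 1.** *Let $v$ and $v'$ be continuous, and let $u$ solve (4) with Lorentzian frequencies and $S(0)<\infty$. For every $T$,*

$$
\frac\Delta2\int_0^T\|\rho-P\|^2dt\le2S(0)+2q-\int_0^T\langle(\rho-P)W\rangle\,dt.\tag{13}
$$

*In particular,*

$$
\Big(\int_0^T\|\rho-P\|^2dt\Big)^{1/2}\le\frac2\Delta\Big(\int_0^T\|W\|^2dt\Big)^{1/2}+2\sqrt{\frac{S(0)+q}{\Delta}}.\tag{14}
$$

Section VI C shows that the coefficient $2/\Delta$ cannot be reduced.

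*Proof.* First make the assumptions of Sec. III. Comparing Fourier coefficients in (11) gives $\partial_tP+(v_1P)'=-\Delta\,r\partial_rP$. From

$$
\log P=\log(1-r^2)+2\,\mathrm{Re}\sum_{m\ge1}\frac{a^m}{m}e^{-im\theta}
$$

we read off

$$
r\partial_r\log P=P-1-\|P-1\|^2,\qquad \|P'/P\|=\|P-1\|.
$$

Together with (5) and (7), these identities yield

$$
\frac d{dt}\langle\rho\log P\rangle=\dot S+\langle\rho W\rangle
+\Delta\Big[\langle\sigma P'/P\rangle-\langle(\rho-1)(P-1)\rangle+\|P-1\|^2\Big].
$$

The bracket equals

$$
\tfrac12\big(\|\rho-P\|^2+\|\sigma+P'/P\|^2-\|\rho-1\|^2-\|\sigma\|^2\big).
$$

Integrate in time and apply (10). The terms $S(T)$ cancel, and (12) bounds the boundary values of $\langle\rho\log P\rangle$. Dropping $\|\sigma+P'/P\|^2$ and using $\langle PW\rangle=\langle(wP)'\rangle=0$ gives (13).

In general, approximate $v$ and $v'$ uniformly on $[0,T]$ by smooth fields. Convolve the initial density with a Poisson kernel for $|\omega|\le L$, and replace it by $1$ for $|\omega|>L$. Neither operation increases $S(0)$. As the approximations are removed, $\rho(t)$ converges weakly for each $t$. The integral on the right of (13) converges, and Fatou's lemma applies to the Fourier series on the left.

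The right side of (13) is finite. Cauchy–Schwarz and the quadratic formula now give (14). ∎

The choice $f=a=0$ gives a special case that we use below:

$$
\frac\Delta2\int_0^T\|\rho-1\|^2dt\le2S(0)-\int_0^T\langle\rho v'\rangle\,dt.\tag{15}
$$

### B. Partially locked states

Consider a partially locked state in a given rotating field, and let $f$ rotate with it. In the rotating frame, (11) has an equilibrium in the forward-invariant disk $r/(1-r^2)\le|f|/\Delta$. With this choice of $a$,

$$
\|\rho-P\|\le\frac2\Delta\|W\|.\tag{16}
$$

To see this, convolve each $u_\omega$ with the uniform density on an arc of length $\delta$. The result has finite entropy. Evolve it in the unchanged field, divide (14) by $\sqrt T$, and let $T\to\infty$. Time averages converge for an autonomous circle flow, so convexity gives (16) for the averaged density.

Drifting oscillators average to their invariant density, and each zero with $v'<0$ attracts a neighborhood. The averaged density therefore tends weakly to $\rho$ as $\delta\to0$, which proves (16).

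## V. Lower Bounds on the Synchronization Threshold

### A. Weak higher harmonics

Suppose $h_1\ne0$ and $s=s_1>0$, and put

$$
\varepsilon=\sup_{m\ge2}\frac{m|h_m|}{|h_1|}.
$$

**Theorem 2.** *Let $g=D=0$, let the frequencies be Lorentzian, and assume $\varepsilon\le s^2/8$. If*

$$
J_0<\big(1-6\varepsilon^2/s^6\big)J^{\rm th},
$$

*then every solution with finite initial entropy dephases, and no partially locked state exists.*

*Proof.* Put $x=J_0/J^{\rm th}<1$, $f=\kappa_1Z_1$, and $a(0)=0$. Then $\mathrm{Re}\,\kappa_1=x\Delta$, $|\kappa_1|\le\Delta/s$, and $q\le2/s$. Since $w$ has no harmonics below the second, $\|w\|\le\|w'\|/2$. Hence

$$
\frac2\Delta\|W\|\le\frac{4}{s\Delta}\|w'\|\le\alpha\Big(2\sum_{m\ge2}|Z_m|^2\Big)^{1/2},\qquad \alpha=\frac{4\varepsilon}{s^2}\le\frac12 .
$$

Let $A_1$ and $E_1$ be the $L^2(0,T)$ norms of $a$ and $Z_1-a$. Let $A_2$ and $E_2$ be the $L^2(0,T;\ell^2)$ norms of $(a^m)_{m\ge2}$ and $(Z_m-a^m)_{m\ge2}$. By Cauchy–Schwarz and (14),

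$$
\sqrt{1-\alpha^2}\,E_1+\alpha E_2\le\sqrt{E_1^2+E_2^2}\le\alpha(A_2+E_2)+C,\tag{17}
$$

with $C$ independent of $T$. Thus $E_1\le(\alpha A_2+C)/\sqrt{1-\alpha^2}$.

Equation (11) also gives

$$
-\frac12\frac d{dt}\log(1-|a|^2)=-\Delta\sum_{m\ge1}|a|^{2m}+\mathrm{Re}(\bar fa).\tag{18}
$$

Integrating, we find $A_1^2+A_2^2\le xA_1^2+E_1A_1/s$. Therefore

$$
(1-x)A_1^2+A_2^2-cA_1A_2\le C_1A_1,\qquad c=\frac{\alpha}{s\sqrt{1-\alpha^2}} .
$$

The quadratic form is positive definite, because $c^2/4\le16\varepsilon^2/(3s^6)<1-x$. So $A_1$ and $A_2$ are bounded uniformly in $T$, and by (17) so are $E_1$ and $E_2$. The solution dephases.

For a partially locked state, use (16) and the stationary form of (18). The same argument, with no time integrals and $C=C_1=0$, forces $\rho=1$. ∎

### B. Example: Two harmonics

A positive second harmonic is known to make the transition subcritical [7,9]. Estimate (16) gives a short quantitative proof, which shows that the order $\varepsilon^2$ in Theorem 2 is optimal.

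Take $\Delta=1$ and $G(x)=-\sin x-(\varepsilon/2)\sin2x$, so that $s=1$ and $J^{\rm th}=2$. For small $\varepsilon$, consider the fields

$$
v=-A\,y(\theta),\qquad y=\sin\theta+b\sin2\theta,\qquad A=\frac{8\varepsilon}{3\pi},\qquad 0\le b\le\varepsilon^2 .
$$

Almost every frequency either drifts or has exactly one attracting zero, which determines a steady state. Its order parameters are real by reflection symmetry, and continuous in $b$ by dominated convergence. Self-consistency requires

$$
J_0=A/Z_1,\qquad b=\varepsilon Z_2/(2Z_1).
$$

Apply (16) with $f=A/2$. It gives $Z_m=a^m+O(\varepsilon^3)$ uniformly in $b$, where $a=A/2+O(\varepsilon^3)$. By the intermediate value theorem, the second condition has a solution $b=\varepsilon A/4+O(\varepsilon^3)$.

Drifting oscillators contribute nothing to the mean of $y'$, since $\oint y'/(\omega-Ay)\,d\theta=0$. Locked oscillators satisfy $\omega=Ay(\theta)$. Hence

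$$
\frac{Z_1+2bZ_2}{A}=\int_{y'>0}p(Ay)\,y'^2\,d\theta=\frac12+\frac{8b}{3\pi}-\frac{A^2}{8}+O(\varepsilon^4).
$$

Since $bZ_2/A=O(\varepsilon^3)$, a partially locked state exists at

$$
J_0=\Big(1-\frac{16}{9\pi^2}\varepsilon^2+O(\varepsilon^3)\Big)J^{\rm th}.\tag{19}
$$

### C. General coupling, noise, and the random channel

**Theorem 3.** *Let the frequencies be Lorentzian, $S(0)<\infty$, and $D,g\ge0$. If $g>0$, assume finitely many harmonics. Every solution of (2)–(3) satisfies*

$$
\int_0^T\sum_{m\ge1}\big(\Delta-2J_0m|h_m|s_m\big)|Z_m|^2dt\le2S(0)+\frac{g^2T}{\Delta}\sum_{m\ge1}m^2|h_m|^2.\tag{20}
$$

*In particular, for $g=0$ it dephases whenever $2J_0\sup_m m|h_m|s_m<\Delta$.*

*Proof.* Condition on $\eta$ and on the Brownian path $\int_0^t\xi$. Let $\varrho$ be the conditional phase density, so that $\mathbb E\varrho=\rho$. In the frame moving with $\sqrt{2D}\int_0^t\xi$, all frequencies feel one continuous field. Since (15) is rotation invariant,

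$$
\frac\Delta2\int_0^T\|\varrho-1\|^2dt\le2S(0)-\int_0^T\langle\varrho\,(v'+\eta')\rangle\,dt .
$$

Now take expectations. We have $\mathbb E\|\varrho-1\|^2=\|\rho-1\|^2+\mathbb E\|\varrho-\rho\|^2$. Because $\eta$ is centered,

$$
-\mathbb E\langle\varrho\eta'\rangle\le\frac\Delta2\mathbb E\|\varrho-\rho\|^2+\frac1{2\Delta}\mathbb E\|\eta'\|^2 .
$$

The variance terms cancel. Equation (6) and $\mathbb E\|\eta'\|^2=2g^2\sum m^2|h_m|^2$ give (20). ∎

At $g=0$, if $m|h_m|s_m$ is largest at $m=1$, every such solution dephases below $J^{\rm th}/2$. If all $s_m\le0$, it dephases at every coupling strength. For $g>0$, the condition of the theorem bounds the long-time average of $\sum|Z_m|^2$ by $O(g^2)$.

### D. Other frequency distributions

**Theorem 4.** *Let $g=D=0$, let $p(\omega)\le C/(1+\omega^2)$, and let the initial density $u$ be bounded. Suppose that, for some $p_1>\sup p$,*

$$
\mathrm{Re}\,\kappa_m\ge2\pi p_1\,m|\kappa_m|^2\qquad(m\ge1).\tag{21}
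$$

*Then $\int_0^\infty\sum_m m^2|\kappa_mZ_m|^2dt$ is bounded in terms of $p$, $p_1$, and $\sup u(0)$ alone.*

*Proof.* Let $\ell=\log\sup u(0)$, taking $u_\omega(0)=1$ where $p=0$. Average the same solutions of (4) against a Lorentzian $p_\Gamma$ of half-width $\Gamma$, obtaining $\rho_\Gamma$ and $S_\Gamma$. Put

$$
X^2=\int_0^T\|\rho_\Gamma-1\|^2dt,\qquad Y^2=\int_0^T\|v'\|^2dt,\qquad \Sigma=S_\Gamma(T)-S_\Gamma(0).
$$

Equations (15) and (5) give $\Gamma X^2/2\le2\ell+\Sigma$ and $\Sigma\le XY\le\Gamma X^2/4+Y^2/\Gamma$. Hence $S_\Gamma(T)\le3\ell+2Y^2/\Gamma$.

Choose $\Gamma$ so large that $\bar p:=\sup_\omega p(\omega)(1+\omega^2/\Gamma^2)<p_1$. Then $p\le\pi\Gamma\bar p\,p_\Gamma$, so $\rho\in L^2$ for almost every $t$. The entropy at each frequency is nonnegative, so (5), (6), and (21) give

$$
2\pi p_1Y^2\le S(T)\le\pi\Gamma\bar p\,S_\Gamma(T)\le3\pi\Gamma\bar p\,\ell+2\pi\bar p\,Y^2 .
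$$

This bounds $Y$ independently of $T$. ∎

## VI. From Reset Jumps to Exact Thresholds

### A. Dynamics with a discontinuous iPRC

Now let $G$ be $C^1$ on $[0,2\pi]$, with

$$
j=G(2\pi^-)-G(0^+)>0,\qquad K=J_0j,\qquad L=J_0\sup|G'| .
$$

Let $G_M$ be its Fejér means, obtained by multiplying $h_m$ by $(1-m/M)_+$. We define the dynamics for $G$ as the limit of those for $G_M$ with the same initial data. We first check that this limit exists.

Lift the phases to $\mathbb R$. Let $\varphi$ be the even convex function with $\varphi(0)=0$ and $\varphi'(x)=\lfloor x/2\pi\rfloor+\frac12$. Then $J_0(G+j\varphi')$ is $L$-Lipschitz. Regard the Fejér kernel as a probability density on $[-\pi,\pi]$, with first absolute moment $\delta_M\to0$. Let $\varphi_M$ be its convolution with $\varphi$.

The function $\varphi-x^2/4\pi$ is $\frac12$-Lipschitz, so $\varphi_M-\varphi$ has oscillation at most $\delta_M$. Convexity then gives

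$$
x\varphi_M'(x)\ge\tfrac12|x|-\delta_M,\qquad
(x-y)\big(\varphi_M'(x)-\varphi_N'(y)\big)\ge-\delta_M-\delta_N.\tag{22}
$$

Let $\theta^M$ and $\theta^N$ be the solutions for $G_M$ and $G_N$. Their difference is bounded on finite time intervals. Symmetrizing the odd terms $\varphi_M'$ and $\varphi_N'$ over pairs of oscillators and using (22), we find

$$
\frac d{dt}\mathbb E|\theta^M-\theta^N|^2\le C\,\mathbb E|\theta^M-\theta^N|^2+C(\delta_M+\delta_N).
$$

Gronwall's inequality proves convergence.

### B. Persistent clusters

**Theorem 5.** *Let $g=D=0$, and let $I$ be a compact frequency interval of mass $\mu>0$. Assume one of the following:*

*(a) $p$ is any density with $p\ge p_1>1/K$ on $I$;*

*(b) $p$ is Lorentzian, $I$ is centered at zero, and $\tan(\pi\mu/2)<K\mu/(2\Delta)$.*

*For each $d>0$ there are $d_0>0$ and $M_0$ with the following property. If the oscillators with frequencies in $I$ start in an arc of length $d_0$, they remain in a moving arc of length $d$ forever. This holds for $G$ and for every $G_M$ with $M\ge M_0$, whatever the other initial phases.*

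*Proof.* All averages in this proof are conditional on $\omega\in I$, and subscripts label independent copies. Set $\gamma=\mu/(2p_1)$ in case (a) and $\gamma=\Delta\tan(\pi\mu/2)$ in case (b). Then $c=K\mu/2-\gamma>0$. We claim that

$$
|\omega-\mathbb E\omega|\le\gamma,\qquad
\mathbb E[(\theta_1-\theta_2)(\omega_1-\omega_2)]\le\gamma\,\mathbb E|\theta_1-\theta_2|.\tag{23}
$$

Let $Q$ be the quantile function of $\omega$ on $I$. Decomposing $\theta$ into indicators of its level sets reduces the second bound to

$$
\int_{1-z}^1(Q(y)-\mathbb E\omega)\,dy\le\gamma z(1-z),\qquad 0\le z\le1 .
$$

In case (a), $Q$ is $2\gamma$-Lipschitz, and the left side equals $\int_{1-z}^1\int_0^{1-z}(Q(y)-Q(x))\,dx\,dy$. Both claims follow. In case (b) the first claim is immediate. Convexity gives $Q(y)\le\gamma(2y-1)$ for $y\ge\frac12$, which proves the second for $z\le\frac12$. Both sides are symmetric under $z\to1-z$.

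For finite $M$, write

$$
v(\theta)=v_0(\theta)-K\mu\,\mathbb E\varphi_M'(\theta-\theta_3).
$$

Since $J_0G_M'\le L-K\varphi_M''$ and $\varphi_M''\ge0$, we have $v_0'\le L$.

We may assume $Ld\le c/2$ and $d_0<d/2$. Follow all characteristics starting in the closed initial arc with frequency in $I$. Stop at the first time one of them lies at distance $d/2$ from $\mathbb E\theta$.

Put $x=\theta_1-\theta_2$ and $V=\mathbb Ex^2$. Until the stopping time, $|x|\le d$. Symmetrization, (22), and (23) give

$$
\tfrac12\dot V\le\gamma\,\mathbb E|x|+LV-K\mu\,\mathbb E[x\varphi_M'(x)]\le-\frac{c}{2d}V+K\mu\delta_M .
$$

Thus $V\le\max\{d_0^2,\,2dK\mu\delta_M/c\}$.

Suppose the stopping time is finite, with $\theta-\mathbb E\theta=d/2$ on some characteristic. No member of the cluster is ahead of it. By Chebyshev's inequality, a fraction at least $1-8V/d^2$ lies at least $d/4$ behind it. The internal force has zero mean, so

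$$
\frac d{dt}(\theta-\mathbb E\theta)\le\gamma+Ld-K\mu\Big(\frac12-\frac{4\delta_M}{d}\Big)\Big(1-\frac{8V}{d^2}\Big).
$$

This is negative for small $d_0$ and large $M$, a contradiction. The lower edge is treated in the same way. The conclusion passes to the limit $M\to\infty$. ∎

If $d<2\pi\mu$, the phase distribution stays away from the uniform one, and the solution does not dephase.

### C. Matching the lower bounds

**Theorem 6.** *Let $g=D=0$, with the dynamics of Sec. VI A. Assume one of the following:*

*(a) $p$ is Lorentzian and $G'$ is convex on $(0,2\pi)$;*

*(b) $p$ is continuous, $p=O(\omega^{-2})$, and $G(x)=e^{\lambda x}$ on $(0,2\pi)$ with $\lambda>0$.*

*Put $J_*=1/(j\max p)$. For $J_0<J_*$, every solution with bounded initial density dephases. For $J_0>J_*$, there are bounded initial densities, arbitrarily close to incoherence in total variation, whose solutions do not dephase.*

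*Proof.* Above $J_*$, apply Theorem 5(a) to a short interval around a maximum of $p$. Spread those oscillators uniformly over the initial arc and leave all others uniform on the circle.

Below $J_*$, integration by parts gives

$$
m\kappa_m=\frac{J_0}{2\pi}\Big(j-\int_0^{2\pi}G'(x)e^{imx}dx\Big).
$$

In case (a), convexity implies

$$
\int_0^{2\pi}G'\cos mx\,dx=\frac1{m^2}\int_{(0,2\pi)}(1-\cos mx)\,dG''(x)\ge0 .
$$

Hence $2m\,\mathrm{Re}\,\kappa_m\le K/\pi<\Delta$. In case (b), $\kappa_m=K/[2\pi(m-i\lambda)]\ne0$, so (21) holds with $p_1=1/K$.

Both conditions survive multiplication of $\kappa_m$ by a number in $[0,1]$. Theorems 3 and 4 therefore apply to every $G_M$, with constants independent of $M$. Fatou's lemma gives $Z_m\in L^2(0,\infty)$ in the limit. ∎

Up to normalization, the LIF iPRC is $e^{\lambda x}$, where $2\pi\lambda$ is the firing period divided by the membrane time constant [2]. For Lorentzian frequencies,

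$$
J_*=\frac{\pi\Delta}{j},\qquad J^{\rm th}=2(1+\lambda^2)J_*.\tag{24}
$$

The discrepancy is also visible in $Z_1$. At $J_0=J^{\rm th}$ we have $K>2\pi\Delta$, and Theorem 5(b) allows $\mu=0.74$. For small $d$ this gives $|Z_1|\ge\mu\cos(d/2)-(1-\mu)>0.47$ at all times, where the first-harmonic theory predicts zero.

The same construction shows that (14) is optimal. Take $G(x)=x+2\sin x$. Then $j=2\pi$, $h_1=0$, and $m|\kappa_m|=J_0$ for $m\ge2$. With $f=a=0$, every Fejér mean satisfies $\|W\|\le J_0\|\rho-1\|$. If (14) held with coefficient $c/\Delta$ for some $c<2$, all its finite-entropy solutions would dephase for $J_0<\Delta/c$. Theorem 5 contradicts this for $\Delta/2<J_0<\Delta/c$ and large $M$.

### D. Example: AdEx neuron without adaptation

Without adaptation, the AdEx voltage obeys $\dot V=F(V)$ between the reset $V_r$ and the cutoff $V_c$. Its iPRC is proportional to $1/F(V(\phi))$. Fix $V_r<V_T<V_c$, where $V_T$ is the spike-initiation voltage, and an input that drives the leaky part past $V_T$.

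As the slope factor $\Delta_T$ tends to zero, the iPRC converges boundedly on $(0,2\pi)$ to that of an LIF neuron, which has $s_1=(1+\lambda^2)^{-1/2}>0$. For small $\Delta_T$, inhibitory coupling therefore has $s_1<0$. By Theorem 3, its first-harmonic truncation dephases at every strength.

However, $F(V_c)>F(V_r)$ for small $\Delta_T$, so the inhibitory coupling has $j>0$. By Theorem 5, the full iPRC supports persistent clusters once $J_0>\pi\Delta/j$. Here the truncation misses synchrony altogether.

### E. Scope and relation to prior work

Sticking at discontinuities and its mean-field theory were studied by Park, Poyato, and Soler [14]. Partial locking of heterogeneous pulse-coupled neurons goes back to Ref. [15]. The main addition here is the matching global lower bound, which makes the threshold exact.

The weights $1/m$ in (9) also appear in Dietert's energy functional [4], whose nonlinear cancellation relies on first-harmonic coupling. Identity (8) supplies a cancellation for every field. For identical noisy oscillators, Mun and Rosenzweig obtained exact equilibrium thresholds with multiharmonic coupling, using the Lebedev–Milin inequality for the free energy [16].

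Our results concern the phase-reduced mean-field equation. We make no claim about finite networks, unreduced spiking dynamics, or asymmetric smoothing of the jump, such as a synaptic delay would produce.

## VII. Discussion

For Lorentzian frequencies without noise or coupling disorder, the first-harmonic formula (1) is protected against weak higher harmonics: synchrony can extend below it by order $\varepsilon^2$ and no more. For LIF neurons the formula is off by a factor greater than two, and the exact threshold is set by the reset jump. No finite set of Fourier coefficients determines the jump of a general iPRC.

Our sharpness statements all have $g=D=0$. With $g>0$ we have bounded the order parameters but have not shown that they vanish. Exact thresholds with noise or disorder, and the best coefficient of $\varepsilon^2$ in Theorem 2, remain open.

## References

1. E. Ott and T. M. Antonsen, Chaos **18**, 037113 (2008); **19**, 023117 (2009).
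2. E. Brown, J. Moehlis, and P. Holmes, Neural Comput. **16**, 673 (2004).
3. K. Reddy, *Compact Dynamical Mean-Field Theory of Oscillator Networks*, arXiv:2603.09402.
4. H. Dietert, J. Math. Pures Appl. **105**, 451 (2016), arXiv:1411.3752.
5. H. Dietert and B. Fernandez, Proc. R. Soc. A **474**, 20180467 (2018).
6. B. Fernandez, D. Gérard-Varet, and G. Giacomin, Ann. Henri Poincaré **17**, 1793 (2016), arXiv:1410.6006.
7. H. Daido, Physica D **91**, 24 (1996).
8. M. Komarov and A. Pikovsky, Phys. Rev. Lett. **111**, 204101 (2013).
9. J. D. Crawford, Phys. Rev. Lett. **74**, 4341 (1995); H. Chiba and I. Nishikawa, Chaos **21**, 043103 (2011).
10. V. Vlasov, M. Rosenblum, and A. Pikovsky, J. Phys. A **49**, 31LT02 (2016).
11. K. Tokunaga, arXiv:2604.14611.
12. J.-M. Bony, Journées Équations aux Dérivées Partielles (1987), Exp. 16.
13. B. Osgood, R. Phillips, and P. Sarnak, J. Funct. Anal. **80**, 148 (1988); P. L. Duren, *Univalent Functions* (Springer, 1983), Ch. 5.
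14. J. Park, D. Poyato, and J. Soler, arXiv:1809.04307; D. Poyato, arXiv:1903.01305.
15. M. Tsodyks, I. Mitkov, and H. Sompolinsky, Phys. Rev. Lett. **71**, 1280 (1993).
16. K. Mun and M. Rosenzweig, *Phase transitions in Doi–Onsager, noisy transformer, and other multimodal models*, preprint (2026); see also arXiv:2602.14954.
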